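# Efficient Learning from Discriminative Feature Feedback with a Constant Number of Mistakes per Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of tolerating an imperfect teacher in *Discriminative Feature Feedback* (DFF). Suppose that examples are drawn i.i.d., and that the teacher agrees with a model of $m$ components outside a set of exceptions of probability $\epsilon$. The best published efficient algorithm has mistake rate $m\epsilon$, whereas an inefficient algorithm approaches rate $\epsilon$. We give a polynomial-time algorithm whose mistake rate approaches $O(\epsilon)$, with an absolute constant, for every distribution and every fixed teacher. The algorithm uses explanation chains of logarithmic depth, and its analysis rests on a stability bound for a hierarchy of regression problems. We also show that the corresponding guarantee is impossible against the adaptive adversary of Bar Oz, Lechner and Sabato (2025). In that setting, any mistake bound with a polynomial additive term pays $m^{\Omega(1)}$ mistakes per exception.

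## 1. Introduction

In Discriminative Feature Feedback (Dasgupta et al., 2018), a learner supports each prediction by pointing to an earlier example. If the prediction is wrong, the teacher corrects it and names a feature on which the two examples differ. For instance, a learner may call a moth a butterfly because it resembles a butterfly seen earlier, and be told that the new insect has feathered antennae.

A central attraction of DFF is computational. In the *component model*, the domain is divided into $m$ label-pure components, and any two components with different labels are separated by one feature. This includes decision trees with $m$ leaves. No polynomial-time algorithm is known for learning such trees from labels under arbitrary distributions. With feature feedback, a simple efficient algorithm makes $O(m^2)$ mistakes.

It has been unclear how much of this advantage survives an imperfect teacher. Sabato (2023) gave an efficient algorithm that pays $m$ mistakes per exception, a guarantee that is vacuous once the exception rate reaches $1/m$. For stochastic streams she also gave an inefficient algorithm that converges to the exception rate, and asked whether this can be done efficiently. Bar Oz et al. (2025) developed a general theory of teachers and asked what determines their tolerance to exceptions. They noted that no matching lower bound is known for the component model.

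**Contributions.** Our main result answers Sabato's question up to a constant factor, for teachers in the sense of Bar Oz et al. (Section 4). If a teacher is within $\epsilon$ of the component model under the input distribution, then error $C\epsilon+\alpha$ is attainable in time polynomial in $m$, $1/\alpha$ and the number of labels (Theorem 4). The constant $C$ is absolute. Components may share labels, pairs of components may share features, and the feature set may be infinite.

We then prove a lower bound for the component model under the adaptive adversary of Bar Oz et al. (Section 5). A polynomial additive term forces polynomially many mistakes per exception. A constant number of mistakes per exception forces an additive term of $\exp(m^{\Omega(1)})$ (Theorem 12).

The main result has two limitations. The constant and the degree of the polynomial are very large. Also, the teacher's feedback on exceptions may be arbitrary, but it must be a function of the two examples being compared, and may not depend on the earlier interaction.

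## 2. Related work

Dasgupta and Sabato (2020) introduced exceptions to DFF and obtained an asymptotic mistake rate of $\tilde O(m^2\epsilon)$. Sabato (2023) proved the mistake bound $m(m-1)+mk$ for $k$ exceptions, which holds also for adversarial streams. She obtained $2m(m-1)+6k$ in expectation when every component has its own label. Bar Oz et al. (2025) used secret sharing to construct teacher classes of DFF dimension $d$ that require $\Omega(kd)$ mistakes. Our lower bound borrows their idea of declaring a frequently used explanation to be mislabeled, and combines it with cover-free families (see Stinson et al., 2000).

Our algorithm draws on several known ideas. Converting a conversation between a positive and a negative example into a classifier goes back to Karchmer and Wigderson (1990). Imitating a hidden bit by an efficient function of the example is the subject of leakage simulation (Trevisan et al., 2009; Jetchev and Pietrzak, 2014). We also use similarity-preserving hashing (Charikar, 2002; Moulton and Jiang, 2018), the Prod update (Cesa-Bianchi et al., 2007), noise-tolerant boosting (Servedio, 2003; Feldman, 2010) and output codes (Dietterich and Bakiri, 1995). Our stability bound is similar in spirit to the quasi-orthogonality theorem of Feischl (2022) for nested Galerkin approximations, although we do not use that theorem.

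## 3. Preliminaries

Let $\mathcal X$ be a domain, which we take to be countable to avoid measurability questions. Let $\mathcal Y$ be a finite label set, and let $\Phi$ be a set of Boolean features closed under negation.

The learner starts with a non-empty history of labeled examples. In round $t$ it receives $x_t$ and outputs a previously observed pair $(\hat x_t,\hat y_t)$, consisting of an explanation and a prediction. It then learns the label of $x_t$. If the prediction was wrong, it also receives a feature.

**Definition 1 (Teacher; Bar Oz et al., 2025).** A teacher is a pair of functions $T=(\ell,\psi)$. It labels $x$ by $\ell(x)$, and answers a mistake on $x$ with explanation $\hat x$ by $\psi(x,\hat x)$. If $\ell(x)\ne\ell(\hat x)$, this feature holds for $x$ and fails for $\hat x$.

**Definition 2 (Component model).** A teacher belongs to $\mathcal T_m$ if $\mathcal X$ can be partitioned into at most $m$ label-pure components with the following property. For all components $G,G'$ with different labels, there is a feature $\phi(G,G')=\neg\phi(G',G)$ such that $\psi(x,\hat x)=\phi(G,G')$ for all $x\in G$ and $\hat x\in G'$.

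In particular, $\phi(G,G')$ holds on all of $G$ and fails on all of $G'$. The values of $\psi$ on pairs with equal labels are unrestricted. We assume $m\ge2$.

**Definition 3 (Closeness).** A teacher $T$ is *$\epsilon$-close to $\mathcal T_m$* under a distribution $\mathcal D$ if there are $T^*\in\mathcal T_m$ and a set of exceptions $M\subseteq\mathcal X$ with $\mathcal D(M)\le\epsilon$, such that $T$ and $T^*$ give the same labels outside $M$ and the same features for differently labeled pairs outside $M$.

Running times count arithmetic operations, random draws, feature evaluations and equality tests between features as single steps.

We write $\mathrm{TV}$ for total variation distance and $d(F,F')=\|\sqrt F-\sqrt{F'}\|_2$ for Hellinger distance. The latter is a metric, it dominates $\mathrm{TV}$, and it does not increase when the same random map is applied to both distributions.

## 4. Efficient learning in the stochastic setting

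In this section, examples are drawn i.i.d. from an unknown distribution $\mathcal D$, and feedback comes from an unknown teacher $T=(\ell,\psi)$.

**Theorem 4.** There are an absolute constant $C$ and a DFF algorithm with the following property. Given $m$ and $\alpha,\beta\in(0,1)$, the algorithm uses $\mathrm{poly}(m,|\mathcal Y|,1/\alpha,\log(1/\beta))$ rounds and time. It outputs a classifier $h$ that can be evaluated within the same time bound. If $T$ is $\epsilon$-close to $\mathcal T_m$ under $\mathcal D$, then with probability at least $1-\beta$,
$$\Pr_{x\sim\mathcal D}[h(x)\ne\ell(x)]\le C\epsilon+\alpha .$$
Consequently, there is an efficient algorithm whose expected number of mistakes in $L$ rounds is at most $(C\epsilon+\alpha)L+\mathrm{poly}(m,|\mathcal Y|,1/\alpha)$.

The theorem follows by standard reductions from a weak learner that tolerates a *constant* exception rate. Let the labels be $\pm1$. Let $P^y$ be a distribution over examples with label $y$, and let $P$ be the equal mixture of $P^{+1}$ and $P^{-1}$. An oracle $\mathrm{Draw}(y,\hat x)$ returns a fresh $x\sim P^y$. If the optional argument $\hat x$ is an earlier example with label $-y$, it also returns $\psi(x,\hat x)$. Fix
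$$\gamma=10^{-5},\qquad \delta=\gamma/10 .$$

**Theorem 5.** There is an algorithm that uses $m^{O(1)}$ time and calls to Draw, with the following property. If $T$ is $\delta$-close to $\mathcal T_m$ under $P$, then with probability at least $1/2$ it returns $f:\mathcal X\to[-1,1]$ with $\mathbb E_P[yf(x)]\ge\gamma$.

The idea is to route examples down a tree of logarithmic depth. At each node, the examples of one label reveal a bit about their hidden component, which we measure by using them as explanations. The examples of the other label imitate this bit using only their features. A component carries only $\ln m$ nats of information, so at most levels there is almost nothing left to reveal. At such levels the labels are easy to predict. If the imitation is good enough, this prediction can be carried back to the root, where it needs no measurements.

**The routing tree.** Set
$$N=\lceil20m/\delta\rceil,\quad B=\lceil\delta^{-2}\ln N\rceil,\quad \eta=\gamma/B,\quad \xi=2^{-5B}\delta/4 .$$
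Note that $2^{O(B)}=m^{O(1)}$. We draw $N$ examples from each $P^y$ and call them *centers*.

The tree has levels $0,\ldots,B$, and its nodes are called *cells*. Level $0$ has $2^B$ cells. Each cell $v$ at a level $l<B$ has four children $v\sigma b$, with $\sigma,b\in\{\pm1\}$.

A *state* is a tuple $\omega=(x,y,v,w)$, where $(x,y)$ is a labeled example, $v$ is a cell, and $w$ is a distribution over the centers with label $y$. Under the initial distribution $F_0$, we have $(x,y)\sim P$, the cell $v$ is uniform on level $0$, and $w$ is the uniform distribution.

Each level $l<B$ has a test and a simulator. A *simulator* is a function $s(x,v,\sigma)\in[-\frac12,\frac12]$.

**Definition 6 (Test).** A test for level $l$ is built from a distribution $F_l^\circ$ over level-$l$ states, called its *snapshot*. The *population* $(v,y)$ is $F_l^\circ$ conditioned on cell $v$ and label $y$. A *probe* at $v$ of an example $\hat x$ with label $y$ is the feature $\psi(x,\hat x)$, for a fresh $x$ from the population $(v,-y)$. For each cell $v$, the test stores:

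1. For every center $c$, the empirical distribution $\nu_{c,v}$ of polynomially many probes of $c$ at $v$.
2. A random hash $\chi_v$, mapping distributions over the features seen in item 1 to $\{\pm1\}$, such that for all $\mu,\mu'$,
$$\tfrac12\mathrm{TV}(\mu,\mu')\le\Pr[\chi_v(\mu)\ne\chi_v(\mu')]\le\mathrm{TV}(\mu,\mu').\tag{1}$$
3. One probe $e_v$ of a fresh example from the population $(v,-1)$. We view $e_v$ as a function into $\{\pm1\}$, with $+1$ for true.
4. An estimate $\lambda_v\in\{\pm1\}$ of the more likely label in $v$ under $F_l^\circ$.

These objects are drawn independently for different cells. The hash is constructed in Appendix A.

**Definition 7 (Step).** For a state $\omega=(x,y,v,w)$, let $\bar\nu=\sum_cw(c)\nu_{c,v}$ and $\kappa(\omega)=\chi_v(\bar\nu)$. The next state $(x,y,v\sigma b,w')$ is drawn as follows.

1. Draw $\sigma\in\{\pm1\}$ uniformly.
2. Draw $b\in\{\pm1\}$ with mean $\kappa(\omega)/2$ if $\sigma=y$, and with mean $s(x,v,\sigma)$ otherwise.
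3. Take one probe $\phi$ of $x$ at $v$. With the convention $0/0=0$, set
$$w'(c)\propto w(c)(1+\delta g_c),\qquad g_c=\frac{\nu_{c,v}(\phi)-\bar\nu(\phi)}{\nu_{c,v}(\phi)+\bar\nu(\phi)} .$$

The tests and simulators define a state distribution $F_l$ at every level. Its marginal on $(x,y)$ is always $P$.

A snapshot is represented by the tests of the earlier levels and a frozen copy of their simulators. Thus a probe requires an example from a population, and recognizing such an example requires further probes. This recursion has polynomial cost.

**Lemma 8.** For any simulators, any level-$l$ cell $v$ and any label $y$, a state from $F_l$ conditioned on $(v,y)$ can be sampled with at most $16^l$ expected calls to Draw. Its example can be drawn with any prescribed explanation of label $-y$.

*Proof.* For $l=0$, one call suffices. For $l>0$, sample a state in the parent of $v$ with the prescribed explanation, perform one step, and repeat until the step reaches $v$. By induction, each trial costs at most $2\cdot16^{l-1}$ expected calls, including the probe. It succeeds with probability at least $1/8$. ∎

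Here we use that the teacher is a fixed function: the explanation with which an example was drawn does not affect its later probes.

**The algorithm.** Simulators are fitted by regression. For a distribution $F$ over level-$l$ states and an independent uniform $\sigma$, define
$$z(\omega,\sigma)=\kappa(\omega)\,\mathbb I[y=\sigma],\qquad U_F(s)=\mathbb E\,(z(\omega,\sigma)-s(x,v,\sigma))^2 .$$

For a function $f(x,v)$ on level $l$, let $\mathrm{adv}_l(f)=\mathbb E_{F_l}[yf(x,v)]$. For a leaf $v$ with ancestors $v_0,\ldots,v_{B-1}$, let
$$h_1(x,v)=\frac1B\sum_{l<B}e_{v_l}(x),\qquad h_2(x,v)=\frac1B\sum_{l<B}\lambda_{v_l}.$$

A *backward pass* converts a function $f_B$ on the leaves into a function of $x$ alone. For $l=B-1,\ldots,0$, write $f_{l+1}(x,v\sigma b)=A+bD$, where $A$ and $D$ depend on $(x,v,\sigma)$. With $s_l$ the simulator of level $l$, set
$$s_l'=\mathrm{clip}_{[-1/2,1/2]}(s_l+\eta\sigma D),\qquad R=\sigma D-(s_l'-s_l)/\eta,$$
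$$f_l(x,v)=\mathbb E_\sigma\big[A+s_lD/2+\sigma|R|/4\big].$$
The pass outputs the *candidates* $s'_l$, and the average $f(x)$ of $f_0(x,v)$ over the cells of level $0$.

> **Algorithm 1: The weak learner**
>
> 1. Draw the centers. Set $\mathcal K_l\leftarrow\{0\}$ for all $l<B$.
> 2. For iterations $t=1,2,\ldots$:
>    - For $l=0,\ldots,B-1$:
>      - **Rebuild** level $l$, by building a new test with snapshot $F_l$, if $t=1$, or level $l-1$ was just rebuilt, or $F_l$ is far from $F_l^\circ$.
>      - Choose $s_l\in\mathrm{conv}(\mathcal K_l)$ that minimizes $U_{F_l}$ up to an additive $\xi^2$.
>    - For each $f_B\in\{h_1,h_2\}$:
>      - Run a backward pass, and add each candidate $s_l'$ to $\mathcal K_l$.
>      - Estimate $\mathbb E_P[yf(x)]$ to within $\gamma/2$. If the estimate is at least $3\gamma/2$, return $f$.

"Far" is decided by an estimate that answers yes if $d(F_l,F_l^\circ)>\delta$ and no if $d(F_l,F_l^\circ)\le\delta/2$.

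We call a run *accurate* if its random estimates succeed; the precise conditions are in Appendix A. The analysis consists of three lemmas, proved in Appendices A–C.

**Lemma 9.** In every iteration of an accurate run, $\max\{\mathrm{adv}_B(h_1),\mathrm{adv}_B(h_2)\}\ge3\gamma$.

**Lemma 10.** In a backward pass with $|f_B|\le1$, we have $|f_l|\le1$ for all $l$. Moreover, if $U_{F_l}(s_l)-U_{F_l}(s_l')\le\eta^2$, then $\mathrm{adv}_l(f_l)\ge\mathrm{adv}_{l+1}(f_{l+1})-\eta$.

Since $B\eta=\gamma$, every iteration either returns a classifier or finds a candidate that improves some simulator by more than $\eta^2$.

This does not yet bound the number of iterations. Changing a simulator changes the distributions at later levels, which may force new tests and undo the progress made there. Spending a factor of $\mathrm{poly}(B)$ at every level would give only $B^{O(B)}=m^{O(\log\log m)}$. By following the changes at all scales simultaneously, we show that each level costs a constant factor.

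**Lemma 11.** An accurate run returns within $2^{O(B)}$ iterations.

Theorems 4 and 5 are derived from these lemmas in Appendix D.

## 5. The component model with an adaptive adversary

The adaptive adversary of Bar Oz et al. (2025) chooses the example, the label and the feedback function of each round after seeing the previous rounds. With probability one, the final transcript must agree with some teacher in the class on all but $k$ rounds. Let $M_k^L(\mathcal A,\mathcal T,H)$ be the worst-case expected number of mistakes of an algorithm $\mathcal A$ in $L$ rounds, for class $\mathcal T$ and history $H$.

The analog of Theorem 4 would be a bound of $O(k)+\mathrm{poly}(m)$. No algorithm achieves this, regardless of its running time.

**Theorem 12.** Let $\mathcal X=\mathbb N$, $\mathcal Y=\{0,1\}$, $\Phi=\{0,1\}^{\mathcal X}$ and $H=\{(2,0),(1,1)\}$. Suppose that a possibly randomized algorithm satisfies $M_k^L(\mathcal A,\mathcal T_m,H)\le ak+b$ for all $k,L$.

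1. For every fixed integer $c\ge1$ and all sufficiently large $m$, if $b\le m^c$ then $a\ge m^{1/(4c+6)}$.
2. For every fixed $a\ge1$, we have $b\ge\exp(\Omega(m^{1/\lceil4a\rceil}))$.

In the construction, examples are subsets of a small set, and the feedback names an element of the new example that the explanation lacks. Frequently used explanations are declared exceptions. Each remaining example is subject to few constraints, and a cover-free family groups these examples into $m$ components. The proof is in Appendix E.

## 6. Conclusion

The computational advantage of feature feedback in the component model survives a constant rate of exceptions. On stochastic streams with a fixed teacher, a polynomial-time learner pays a constant number of mistakes per exception. If the teacher and the exceptions may be chosen in hindsight, the price is polynomial even for unbounded learners. It remains open whether Theorem 4 extends to exceptions whose feedback depends on the earlier interaction, and whether it can be attained with a polynomial of small degree.

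## Appendix A. Proof of Lemma 9: an advantage at the leaves

### A.1. The hash

Give each feature $\phi$ an independent standard exponential variable $\zeta_\phi$ and an independent uniform sign. Let $\chi_v(\mu)$ be the sign of the feature that minimizes $\zeta_\phi/\mu(\phi)$.

Write $\theta=\mathrm{TV}(\mu,\mu')$. The minimizer has law $\mu$, so the minimizers for $\mu$ and $\mu'$ differ with probability at least $\theta$. For $\phi$ in both supports, both minimizers equal $\phi$ with probability
$$\Big(\sum_{\phi'}\max\Big\{\frac{\mu(\phi')}{\mu(\phi)},\frac{\mu'(\phi')}{\mu'(\phi)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(\phi),\mu'(\phi)\}}{1+\theta}.$$
They therefore agree with probability at least $(1-\theta)/(1+\theta)\ge1-2\theta$. Distinct minimizers have different signs with probability $1/2$, which proves (1).

### A.2. Accurate runs

Fix the components and the exception set $M$, with $P(M)\le\delta$. Call $x$ *good* if $x\notin M$ and its component contains a center outside $M$. Fix such a center $c(x)$, depending only on the component.

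For a test at level $l$, we use the following notation.

- $\epsilon_{v,y}$ is the probability that an example from the population $(v,y)$ is not good.
- $\Delta_l=\sum_v|F_l^\circ(v,+1)-F_l^\circ(v,-1)|$ is the label imbalance, and $\mathrm{err}_l=\Pr_{F_l^\circ}[e_v(x)\ne y]$.
- For a good $x$ with label $y$, $\mu_{x,v}$ is the law of a probe of $x$ at $v$, conditioned on the fresh example being good. If $\epsilon_{v,-y}=1$, it is the point mass on the constant false function.
- For a state with good $x$, let $\nu^*=\nu_{c(x),v}$, $\kappa^*=\chi_v(\nu^*)$ and $\tau=\mathrm{TV}(\bar\nu,\nu^*)$. For other states, let $\kappa^*=1$ and $\tau=0$.

The distribution $\mu_{x,v}$ depends on $x$ only through its component. It is supported on at most $m$ features, each of which fails on that whole component.

Draw $\omega\sim F_l^\circ$, and draw $\omega'$ independently from the same population. Let $\mathcal G$ be the event that both examples are good, and define
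$$S_l=\Pr[\mathcal G,\ \kappa^*(\omega)\ne\kappa^*(\omega')],\qquad\Theta_l=\mathbb E\big[\mathbb I[\mathcal G]\,\mathrm{TV}(\nu^*(\omega),\nu^*(\omega'))\big].$$

A run is *accurate* if the following hold.

(a) $\Pr_P[x\text{ is not good}]\le2\delta$.

(b) In every test, $\mathrm{TV}(\nu_{c,v},\mu_{c,v})\le\epsilon_{v,-y}+\delta$ for every cell $v$ and every good center $c$ with label $y$. Also, $\mathbb E_{F_l^\circ}[y\lambda_v]\ge\Delta_l-\delta$.

(c) In every test,
$$\Pr_{F_l^\circ}[x\text{ good},\ \kappa\ne\kappa^*]\le\mathbb E_{F_l^\circ}\tau+\delta,\qquad S_l\ge\Theta_l/2-\delta,$$
and $\mathrm{err}_l$ exceeds its mean over the draws of the $e_v$ by at most $\delta$.

(d) All distance decisions, regressions and advantage estimates meet their stated tolerances.

### A.3. Proof of the lemma

Consider an iteration after all levels have been processed. Then $\mathrm{TV}(F_l,F_l^\circ)\le\delta$ for all $l<B$. Write $\mathrm{avg}$ for the average over $l<B$, and let $\Delta=\mathrm{avg}\,\Delta_l$. By (a),
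$$\mathbb E_{F_l^\circ}[\epsilon_{v,-y}]\le\sum_{v,y}F_l^\circ(v,-y)\,\epsilon_{v,-y}+\Delta_l\le2\delta+\Delta_l.\tag{2}$$

**The weights predict the probes.** The map $p\mapsto(p-a)/(p+a)$ is concave for $a>0$, so $\sum_cw(c)g_c\le0$. Hence $w'(c)\ge w(c)(1+\delta g_c)$. Each weight starts at $1/N$ and never exceeds $1$. Using $\ln(1+\delta g)\ge\delta g-\delta^2$, along every trajectory and for every $c$,
$$\mathrm{avg}\,g_c\le\frac{\ln N}{\delta B}+\delta\le2\delta .$$

Fix a state with good $x$. If its probe had law $\nu^*$, the mean of $g_{c(x)}$ would be
$$\frac12\sum_\phi\frac{(\nu^*(\phi)-\bar\nu(\phi))^2}{\nu^*(\phi)+\bar\nu(\phi)}\ge\tau^2,$$
by Cauchy–Schwarz. By (b), the actual law is within total variation $2\epsilon_{v,-y}+\delta$ of $\nu^*$. The actual mean is therefore at least $\tau^2-4\epsilon_{v,-y}-2\delta$.

By (2), $\mathbb E_{F_l}[\epsilon_{v,-y}]\le3\delta+\Delta_l$. It follows that $\mathrm{avg}\,\mathbb E_{F_l}\tau^2\le4\Delta+16\delta$, and so
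$$\mathrm{avg}\,\mathbb E_{F_l}\tau\le4\sqrt{\Delta+\delta}.\tag{3}$$

**Most levels reveal little information.** Let $\iota$ be the component of $x$ if $x$ is good, and a special symbol otherwise. For a random trajectory through the current tree, let $I_l=I(\iota;v_{l+1}\mid y,v_l)$. By the chain rule,
$$\sum_{l<B}I_l\le\ln(m+1)\le\delta^2B .$$

With probability $1/2$ we have $\sigma=y$, and then $b$ has mean $\kappa/2$. Pinsker's inequality gives, under $F_l$,
$$I_l\ge\tfrac1{16}\,\mathbb E\big(\mathbb E[\kappa\mid\iota,y,v]-\mathbb E[\kappa\mid y,v]\big)^2 .$$
Write $\bar\kappa(y,v)=\mathbb E_{F_l}[\kappa\mid y,v]$. Since $\kappa^*$ is determined by $(\iota,y,v)$,
$$\mathbb E_{F_l}|\kappa^*-\bar\kappa(y,v)|\le2\Pr_{F_l}[\kappa\ne\kappa^*]+4\sqrt{I_l}.$$

By (a), (c) and two changes of measure, $\Pr_{F_l}[\kappa\ne\kappa^*]\le\mathbb E_{F_l}\tau+5\delta$. By the triangle inequality, $S_l\le\mathbb E_{F_l^\circ}|\kappa^*-\bar\kappa(y,v)|$. One more change of measure gives $S_l\le2\,\mathbb E_{F_l}\tau+4\sqrt{I_l}+12\delta$. With (3), we obtain
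$$\mathrm{avg}\,S_l\le8\sqrt{\Delta+\delta}+16\delta.\tag{4}$$

**At such levels the features separate the labels.** The feature $e_v$ equals $\psi(x^{+1},x^{-1})$, for independent examples $x^{\pm1}$ from the two populations of $v$. Fix a label $y$, and let $x'$ be a further independent example from the population $(v,y)$.

Condition on good values of $x^y$ and $x'$, and on $x^{-y}$ being good. Then $\phi=\psi(x^{-y},x^y)$ has law $\mu_{x^y,v}$. By the symmetry in Definition 2, $e_v(x')\ne y$ exactly when $\phi$ holds for $x'$. In that case $\phi$ lies outside the support of $\mu_{x',v}$. The conditional error probability is thus at most
$$\mathrm{TV}(\mu_{x^y,v},\mu_{x',v})\le\mathrm{TV}(\nu_{c(x^y),v},\nu_{c(x'),v})+2\epsilon_{v,-y}+2\delta .$$

Average over $(v,y)\sim F_l^\circ$, and add the probability that one of the three examples is not good. By (a) and (2), the mean of $\mathrm{err}_l$ is at most $\Theta_l+3\Delta_l+12\delta$. By (c), $\mathrm{err}_l\le2S_l+3\Delta_l+15\delta$. With (4),
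$$\mathrm{avg}\,\mathrm{err}_l\le16\sqrt{\Delta+\delta}+3\Delta+47\delta .$$

If $\Delta\le4\gamma$, the right-hand side is less than $1/4$, so $\mathrm{adv}_B(h_1)\ge\frac12-2\delta\ge3\gamma$. If $\Delta>4\gamma$, then (b) gives $\mathrm{adv}_B(h_2)\ge\Delta-3\delta\ge3\gamma$. ∎

## Appendix B. Proof of Lemma 10: the backward pass

Write $s=s_l$ and $s'=s_l'$. If $|f_{l+1}|\le1$, then $|A|+|D|\le1$. Since $|R|\le|D|$, we get $|f_l|\le1$.

Given the state and $\sigma$, the mean of $yb$ is
$$\frac{\sigma z}2-\sigma s\,\mathbb I[y\ne\sigma]=\frac{\sigma(z-s)}2+\frac{ys}2 .$$
Substituting $\sigma D=(s'-s)/\eta+R$ gives
$$\mathrm{adv}_{l+1}(f_{l+1})=\mathbb E\big[y(A+sD/2)\big]+\frac{\mathbb E[(z-s)(s'-s)]}{2\eta}+\frac{\mathbb E[(z-s)R]}2.\tag{5}$$

Since $|s'-s|\le\eta$, the hypothesis of the lemma implies
$$2\,\mathbb E[(z-s)(s'-s)]=U_{F_l}(s)-U_{F_l}(s')+\mathbb E(s'-s)^2\le2\eta^2 .$$
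Thus the second term of (5) is at most $\eta/2$.

If $R\ne0$, then clipping occurred and $s'=\mathrm{sign}(R)/2$. Hence $sR\ge(\frac12-\eta)|R|$. Also, $zR\le\mathbb I[y=\sigma]\,|R|=\frac12(1+y\sigma)|R|$. Therefore $(z-s)R\le y\sigma|R|/2+\eta$, and the third term is at most $\mathbb E[y\sigma|R|/4]+\eta/2$.

Together, these give $\mathrm{adv}_{l+1}(f_{l+1})\le\mathrm{adv}_l(f_l)+\eta$. ∎

## Appendix C. Proof of Lemma 11: the number of iterations

We first show that regression is stable under a change of distribution. Let $\|\cdot\|_F$ be the $L_2$ norm under $F$ and a uniform $\sigma$.

**Lemma 13.** Fix a test and a convex set $K$ of simulators. Suppose that $s\in K$ minimizes $U_F$ over $K$ up to $\rho^2$, and that $d(F,F')\le r$. Then for every $s'\in K$,
$$U_{F'}(s')-U_{F'}(s)\ge\tfrac14\|s-s'\|_F^2-2\rho^2-39r^2 .$$

*Proof.* Let $u=\|s-s'\|_F$ and $Z=(z-s')^2-(z-s)^2$. Then $|Z|\le3|s-s'|\le3$. Comparing $s$ with the midpoint of $s$ and $s'$ gives
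$$U_F(s)-\rho^2\le U_F\big(\tfrac{s+s'}2\big)=U_F(s)+\tfrac12\mathbb E_FZ-\tfrac14u^2 .$$
Hence $\mathbb E_FZ\ge u^2/2-2\rho^2$.

Next, $F'-F=2\sqrt F(\sqrt{F'}-\sqrt F)+(\sqrt{F'}-\sqrt F)^2$. By Cauchy–Schwarz,
$$|\mathbb E_{F'}Z-\mathbb E_FZ|\le6ur+3r^2\le u^2/4+39r^2 .$$
Combining the two bounds proves the claim. ∎

Consider the first $t_{\max}$ iterations of an accurate run. Let $F_l^t$, $s_l^t$ and $K_l^t$ be the distribution, the simulator and the convex hull used at level $l$ in iteration $t$. The sets $K_l^t$ increase with $t$.

An interval of iterations $[t_0,t_1]$ is *$(l,r)$-stable* if:

- no level before $l$ is rebuilt during $(t_0,t_1]$, and
- there is a *reference* distribution $F$ with $d(F,F_l^t)\le r$ throughout the interval.

It is *$(l,r)$-quiet* if, in addition, level $l$ is not rebuilt during $(t_0,t_1]$, and the reference can be chosen so that
$$\min_{K_l^{t_0}}U_F-\min_{K_l^{t_1}}U_F\le r^2 .$$
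Both properties pass to subintervals.

Let $r_j=2^{-j}\delta/4$, so that $\xi=r_{5B}$. Let $n_l(j)$ be the smallest size of a partition of $[1,t_{\max}]$ into $(l,r_j)$-stable intervals. Define $q_l(j)$ in the same way for quiet intervals. Since $F_0$ is fixed, $n_0(j)=1$. We prove three recurrences.

**The coarsest scale.** In an $(l,r_0)$-stable interval, any two of the distributions $F_l^t$ are within distance $\delta/2$. Level $l$ is therefore rebuilt at most once, and we split the interval at that iteration.

On each part, $t\mapsto\min_{K_l^t}U_F$ is non-increasing and takes values in $[0,9/4]$. Grouping its values into bins of width $r_0^2$ yields at most $3/r_0^2$ quiet intervals. With $C_1=96/\delta^2$,
$$q_l(0)\le C_1\,n_l(0).\tag{6}$$

**Halving the scale.** Let $r=r_j$ with $j\ge1$. Consider a non-empty intersection of an $(l,2r)$-quiet interval $[t_0,t_1]$, with reference $F$, and an $(l,r)$-stable interval, with reference $F'$. Then $d(F,F')\le3r$.

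A minimizer of $U_F$ over $K_l^{t_0}$ is optimal in $K_l^{t_1}$ up to $4r^2$. By Lemma 13, it is also optimal there for $U_{F'}$ up to $8r^2+351r^2$. Thus $t\mapsto\min_{K_l^t}U_{F'}$ decreases by at most $359r^2$ on the intersection, which therefore splits into at most $360$ intervals that are $(l,r)$-quiet.

Applying this to the common refinement of two optimal partitions gives
$$q_l(j)\le360\,\big(q_l(j-1)+n_l(j)\big).\tag{7}$$

**Moving to the next level.** Let $[t_0,t_1]$ be $(l,r)$-quiet with reference $F$, where $r\ge\xi$. Let $s^*$ minimize $U_F$ over $K_l^{t_0}$. By Lemma 13, for every $t$ in the interval and every $s'\in K_l^{t_1}$,
$$U_{F_l^t}(s')-U_{F_l^t}(s^*)\ge\tfrac14\|s'-s^*\|_F^2-41r^2.\tag{8}$$
Since $s^*\in K_l^t$, we also have $U_{F_l^t}(s_l^t)\le U_{F_l^t}(s^*)+r^2$. Taking $s'=s_l^t$ in (8) gives $\|s_l^t-s^*\|_F\le13r$. For general $s'\in K_l^{t_1}$, we get
$$U_{F_l^t}(s_l^t)-U_{F_l^t}(s')\le42r^2.\tag{9}$$

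Let $F\cdot s$ be the distribution obtained from $F$ by one step with simulator $s$. Two signs with means $a,a'\in[-\frac12,\frac12]$ are at Hellinger distance at most $|a-a'|$. Hence
$$d(F\cdot s^*,F_{l+1}^t)\le d(F\cdot s^*,F\cdot s_l^t)+d(F\cdot s_l^t,F_l^t\cdot s_l^t)\le13r+r .$$
The interval is therefore $(l+1,16r)$-stable, and
$$n_{l+1}(j)\le q_l(j+4)\qquad\text{whenever }j+4\le5B.\tag{10}$$

**Solving the recurrences.** Let $C_2=10^{12}C_1$. We claim that for $l<B$ and $0\le j\le5B-4l$,
$$n_l(j)\le C_2^{\,l}\,1000^j,\qquad q_l(j)\le C_1C_2^{\,l}\,1000^j .$$
For fixed $l$, the first bound implies the second by induction on $j$, using (6), (7) and $0.36\,C_1+360\le C_1$. The second bound for $l$ implies the first for $l+1$, by (10).

Finally, consider an iteration $t<t_{\max}$. It did not return, so both backward passes gave $\mathbb E_P[yf(x)]<2\gamma$. By Lemmas 9 and 10, some level $l$ received a candidate in $K_l^{t+1}$ that improves on $s_l^t$ by more than $\eta^2$.

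Since $42r_B^2<\eta^2$, inequality (9) shows that $t$ and $t+1$ cannot belong to the same $(l,r_B)$-quiet interval. It follows that
$$t_{\max}-1\le\sum_{l<B}q_l(B)\le BC_1(1000\,C_2)^B=2^{O(B)} .\qquad∎$$

## Appendix D. Proofs of Theorems 4 and 5: implementation and boosting

### D.1. Proof of Theorem 5

Stop Algorithm 1 after the number of iterations in Lemma 11. An accurate run returns by then, and its output has advantage at least $\gamma$. We bound the running time and the probability that the run is not accurate.

Every function that the algorithm constructs is defined by arithmetic operations on observed features and previously constructed functions. We store these definitions in one circuit with shared gates. Its size is $2^{O(B)}$, so all the functions can be evaluated on a new example, at all cells, in time $2^{O(B)}$. With Lemma 8, sampling a state or a probe takes expected time $2^{O(B)}$ in every run.

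We now check the conditions of Appendix A.2.

*Condition (a).* If the non-exceptional part of a component has mass $p$ under $P^y$, then it contains no center with probability $(1-p)^N$. Since $p(1-p)^N\le1/N$, the expected mass of such parts is at most $m/N\le\delta/20$. By Markov's inequality, (a) fails with probability at most $1/20$.

*Condition (b).* For the first part, it suffices to estimate the probability of each of the at most $m$ features in the support of $\mu_{c,v}$ to within $\delta/m$. This gives $\nu_{c,v}(\phi)\ge(1-\epsilon_{v,-y})\mu_{c,v}(\phi)-\delta/m$ on that support, which implies the required bound. For the second part, estimate the masses $F_l^\circ(v,y)$ with total error at most $\delta/2$.

*Condition (c).* Condition on the run up to the construction of the test, and on its distributions $\nu_{c,v}$. Each of the three quantities is a sum of independent contributions from the cells. The contribution of $v$ lies in $[0,F_l^\circ(v)]$, and $F_l^\circ(v)\le2^{-B}$. By (1), the mean of the first is at most $\mathbb E_{F_l^\circ}\tau$, and the mean of the second is at least $\Theta_l/2$. Hoeffding's inequality bounds the failure probability per test by $3\exp(-2\delta^22^B)$.

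*Condition (d).* When $F_l$ and $F_l^\circ$ are compared, they use the same tests at all earlier levels. Let $\Lambda$ be the distribution defined by these tests with zero simulators. The density of $F_l$ relative to $\Lambda$ is
$$\prod_{j<l:\ \sigma_j\ne y}\big(1+b_j\,s_j(x,v_j,\sigma_j)\big)\le(3/2)^B,$$
and the same formula holds for $F_l^\circ$ with its frozen simulators. Thus $d(F_l,F_l^\circ)^2$ is the mean under $\Lambda$ of a computable variable bounded by $2^{O(B)}$.

For the regression, estimate $\mathbb E[ss']$ and $\mathbb E[zs]$ for all $s,s'\in\mathcal K_l$ from one sample, to within $\xi^2/10$. Then minimize the resulting convex quadratic over the simplex to within $\xi^2/3$. This gives a minimizer of $U_{F_l}$ up to $\xi^2$. The advantages are estimated directly.

Altogether, (b) and (d) require $2^{O(B)}$ estimates, each of a variable bounded by $2^{O(B)}$ and to accuracy $2^{-O(B)}$. We use fresh samples of size $2^{O(B)}$. By Hoeffding's inequality and a union bound, the run is accurate with probability at least $9/10$.

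The expected running time is $2^{O(B)}=m^{O(1)}$. Aborting at ten times this bound reduces the success probability by at most $1/10$. ∎

### D.2. Proof of Theorem 4

**Two labels.** Write $y=\ell(x)\in\{\pm1\}$. Maintain a function $g:\mathcal X\to[-1,1]$, initially zero. Let $\rho(x)=(1-yg(x))/2$ and $W=\mathbb E_{\mathcal D}\rho$, and let $\mathcal D_\rho=\rho\mathcal D/W$. The error of $\mathrm{sign}(g)$ is at most $2W$. Repeat the following steps.

1. Estimate $W$ to within $\alpha/8$, and stop if the estimate is at most $3\alpha/8$. If we continue, then $W\ge\alpha/4$.
2. Estimate $\mathbb E_{\mathcal D_\rho}y$ to within $\gamma/8$. If the estimate has magnitude at least $3\gamma/8$, let $f$ be its sign and go to step 4.
3. Now $|\mathbb E_{\mathcal D_\rho}y|\le\gamma/2$. Let $P^y$ be $\mathcal D_\rho$ conditioned on label $y$, and run the weak learner $O(\log(2/(\alpha\beta)))$ times. Estimate $\mathbb E_{\mathcal D_\rho}[yf]$ for each output to within $\gamma/8$. Choose an output whose estimate is at least $3\gamma/8$, and stop if there is none.
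4. Set $g\leftarrow\mathrm{clip}_{[-1,1]}(g+\theta f)$, where $\theta=\alpha\gamma/8$.

In step 4 we have $\mathbb E_{\mathcal D_\rho}[yf]\ge\gamma/4$. Since $y-g=2y\rho$, the potential $\mathbb E_{\mathcal D}(y-g)^2$ decreases by at least $\theta W\gamma-\theta^2\ge\theta^2$. There are therefore at most $\theta^{-2}$ updates.

In step 3 we have $P(M)\le2\epsilon/W$. If $W\ge2\epsilon/\delta$, then Theorem 5 applies. A successful output has advantage at least $\gamma/2$ under $\mathcal D_\rho$, so the procedure does not stop. Hence at termination $2W\le\max\{\alpha,4\epsilon/\delta\}$.

To implement $\mathrm{Draw}(y,\hat x)$, use $\hat x$ as the explanation in successive rounds, or use a history example if $\hat x$ is omitted. Accept an example with label $y$ with probability $\rho(x)$. When $\hat x$ is given, such a round is a mistake, so the teacher has supplied $\psi(x,\hat x)$. Each round succeeds with probability at least $\alpha/16$.

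We cap the waiting times and the number of updates. Polynomial sample sizes and caps make the total failure probability at most $\beta$.

**Many labels.** Let $K\le2|\mathcal Y|$ be a power of two with $K\ge|\mathcal Y|$. Assign the labels distinct rows of a $K\times K$ Hadamard matrix. Each column defines a binary problem that is $\epsilon$-close to $\mathcal T_m$, with the same components. Draw is implemented as before, because examples with different binary labels have different original labels.

Solve these problems with accuracy $\alpha/4$ and failure probability $\beta/K$, and predict the label of the nearest row. Distinct rows differ in $K/2$ positions, so a wrong prediction requires at least $K/4$ wrong bits. By Markov's inequality, the error is at most $16\epsilon/\delta+\alpha$.

**The mistake bound.** Learn $h$ with accuracy and failure probability $\alpha/2$, and predict with $h$ from then on. If the label $h(x_t)$ has not yet been observed, output a history pair instead. This costs at most $|\mathcal Y|$ additional mistakes. ∎

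## Appendix E. Proof of Theorem 12: an adaptive lower bound

Fix positive integers $n,r,q$ with $r\le n$. Let $\mathcal B$ be a family of subsets of $[n]$ with the following *cover-free* property. For all disjoint $Z,Z'\subseteq[n]$ with $|Z|=r$ and $|Z'|\le q$, some member of $\mathcal B$ contains $Z$ and is disjoint from $Z'$.

**Lemma 14.** Let $L=\binom nr$ and $k=\lfloor L/(q+1)\rfloor$. If $m\ge6n|\mathcal B|+4$, then $M_k^L(\mathcal A,\mathcal T_m,H)\ge L/2$ for every algorithm $\mathcal A$.

*Proof.* Identify the $r$-subsets of $[n]$ with distinct integers greater than $2$. Write $Z(x)$ for the set identified with $x$, and put $Z(x)=\emptyset$ for all other integers. Let $u_i$ be the feature $i\in Z(x)$.

The adversary presents each $r$-subset once, with a label that the algorithm predicts with probability at most $1/2$. It answers a mistake by $u_i$, where $i=\min(Z(x_t)\setminus Z(\hat x_t))$. The expected number of mistakes is at least $L/2$. It remains to exhibit a teacher for every resulting transcript.

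Form a forest in which $\hat x_t$ is the parent of $x_t$ whenever round $t$ is a mistake. Declare a presented example, and its round, an exception if it has more than $q$ children. There are at most $k$ exceptions. Let $\ell$ reverse their observed labels, agree with all other observed labels, and equal $0$ elsewhere.

For a presented non-exception $x$, let $i(x)\in Z(x)$ be the index given in its round, or $\min Z(x)$ if there was no mistake. The at most $q$ indices given in the rounds of its children lie outside $Z(x)$. Choose $Q(x)\in\mathcal B$ that contains $Z(x)$ and avoids these indices. Group these examples into components according to
$$\big(\ell(x),\ \mathrm{depth}(x)\bmod3,\ i(x),\ Q(x)\big).$$
Make each history example its own component, and split all remaining points by label. This gives at most $6n|\mathcal B|+4$ components.

Suppose that a non-exception in component $G$ has a non-exceptional parent in $G'$. Set $\phi(G,G')=u_i$ and $\phi(G',G)=\neg u_i$, where $i$ is the index shared by the members of $G$. The feature $u_i$ holds on $G$. It fails on $G'$, because either $G'$ is a history example or $i$ lies outside the set $Q$ shared by its members. These assignments do not conflict: the depths modulo $3$ rule out parent relations in both directions, and history examples have no parents. For all other differently labeled pairs, use the indicator of the label of $G$.

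This accounts for every non-exception mistake whose explanation is not an exception. If the explanation is an exception, then reversing its label gave the two examples the same value of $\ell$. Definition 2 leaves $\psi$ unrestricted on this pair, so we set it to the observed feature. The teacher is in $\mathcal T_m$ and agrees with all non-exception rounds. ∎

Under the hypothesis of Theorem 12, the lemma gives $L/2\le aL/(q+1)+b$. Thus
$$q+1\ge4a\quad\Longrightarrow\quad b\ge\frac14\binom nr.\tag{11}$$

For part 1, take $r=2c+1$, $n=\lfloor\sqrt m\rfloor$ and $q+1=\lfloor m^{1/(2r+3)}\rfloor$. Form a random set by including each element independently with probability $1/(q+1)$. It serves a given pair $(Z,Z')$ with probability at least $(q+1)^{-r}/e$. There are at most $(n+1)^{r+q}$ pairs, so a union bound gives a cover-free family of size $O_c((q+1)^{r+1}\log m)=o(\sqrt m)$.

Lemma 14 therefore applies for large $m$. Since $\binom nr=\Omega_c(m^{c+1/2})$ exceeds $4m^c$, implication (11) forces $a>(q+1)/4\ge m^{1/(4c+6)}$.

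For part 2, take $q+1=\lceil4a\rceil$, and let $\mathcal B$ consist of the complements of all sets of size at most $q$. Then $|\mathcal B|\le(n+1)^q$, so the lemma applies with $n=\Theta(m^{1/(q+1)})$. Taking $r=\lfloor n/2\rfloor$ in (11) gives $b\ge2^n/(4n+4)$. ∎
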